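\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Le}{\bm{\Lambda}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\chia}{\chi_{\mathrm a}}
\newcommand{\QED}{\hfill$\square$}

\title{No causal theory can faithfully explain Kochen-Specker contextuality beyond a treewidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pearl and Cavalcanti proved that a no-disturbance phenomenon with a faithful classical causal model is factorisable. For Kochen-Specker scenarios they also assume that the model responds to a measurement in the same way in every slot of the experiment. We extend their factorisation theorem to quantum and post-quantum causal models, with post-selection allowed, and use it to find exactly when their assumptions can be dropped. Let contexts be placed freely in $N$ slots. The symmetry assumption is unnecessary if and only if the compatibility graph is $N$-colourable. Symmetry and classicality are both unnecessary if and only if $N$ exceeds the treewidth of that graph: contextuality then requires fine-tuning in every causal probabilistic theory. If the experiment also verifies that measurements are repeatable, every $N\ge3$ excludes faithful quantum models, whatever the graph. Quantum causal models therefore do not remove the fine-tuning from Kochen-Specker contextuality as they do from Bell nonlocality.
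\end{abstract}

\section{Introduction}\label{sec:intro}

A causal model is \emph{faithful}, or free of fine-tuning, if every conditional independence in the data follows from its graph~\cite{Pearl}. Wood and Spekkens showed that faithful classical models cannot reproduce bipartite Bell nonlocality~\cite{WS}. Cavalcanti treated Kochen-Specker (KS) scenarios with two measurements per context~\cite{Cav}, and Pearl and Cavalcanti then covered contexts of any size: a no-disturbance phenomenon with a faithful classical model is factorisable~\cite[Theorem~1]{PC}.

That theorem has two restrictions. The first is that the model be classical. Nonlocal quantum correlations have a natural explanation by a quantum common cause~\cite{HLP,CS,Allen}, and Ref.~\cite{PC} suggests that quantum causal models may remove fine-tuning from Bell and KS correlations alike. The second is a symmetry clause added to the definition of faithfulness. A KS measurement can be performed in different slots, for instance at different positions in a sequence, and the clause is used to give it the same response to the hidden variable in all of them. This is itself a form of noncontextuality, so one would like to do without it.

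Here we determine when each restriction can be lifted. We first prove that, in any causal probabilistic theory, a faithful model of a no-disturbance phenomenon reduces to one common cause followed by a separate measurement in each slot. We then show that the chromatic number of the compatibility graph is the exact number of slots at which the symmetry clause becomes redundant, and that the treewidth plus one is the exact number at which classicality becomes redundant too. For repeatable measurements, quantum models fail from three slots on.

Several other works are close to ours. Y\={\i}ng et al.\ showed that nonclassical causal models need fine-tuning in extended Wigner's friend experiments~\cite{Ying}. Their argument uses a joint distribution that includes the friend's outcome, whereas ours uses only recorded outcomes. Shrapnel and Costa excluded noncontextual ontological models with arbitrary causal structure~\cite{SC}, which is a different hypothesis from faithfulness. Gebhart and Smerzi studied faithful classical models of post-selected Bell tests~\cite{GS}, and Khanna, Pusey and Colbeck studied faithful classical explanations in other causal structures~\cite{KPC}. Mansfield and Barbosa converted KS models into multipartite no-signalling boxes and raised the question of their quantum realisability~\cite{MB}. We use their construction. Other borrowed techniques are credited where they appear.

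Sections~\ref{sec:cms} and~\ref{sec:framework} give the definitions. The results are stated in Section~\ref{sec:main}, illustrated in Section~\ref{sec:example}, and proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}. Section~\ref{sec:conclusion} discusses consequences and what remains open.

\section{Causal models in general theories}\label{sec:cms}

By a \emph{theory} $\T$ we mean a causal operational probabilistic theory~\cite{CDP,HLP} with classical control and conditioning. Its operations are \emph{instruments}, which are finite families of transformations indexed by outcomes. A \emph{preparation} is an instrument without input, and a \emph{measurement} is one without output. We use the following properties.
\begin{enumerate}
\item[(T1)] Instruments can be composed in sequence and in parallel, and coarse-grained by summing outcomes. A closed circuit gives a probability distribution, linear in each transformation.
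\item[(T2)] Each system has exactly one single-outcome measurement, called discarding.
\item[(T3)] Finite classical systems are available. They can be prepared in any distribution, record outcomes, be copied, and control later instruments.
\item[(T4)] A branch of a preparation that occurs with probability $w>0$ is $w$ times a normalised state.
\end{enumerate}
Classical probability theory and quantum theory are examples. So is boxworld, in which every no-signalling box is a state~\cite{Barrett}.

The next definition adds selection to the generalised Bayesian networks of Henson, Lal and Pusey~\cite{HLP}.

\begin{defin}[Causal model]
A \emph{$\T$-causal model} is a finite directed acyclic graph (DAG) $\mc G$ with a system on each edge and, at each node, an instrument from the incoming to the outgoing systems. A \emph{latent} node has a single outcome. An \emph{observed} node measures its inputs and sends a classical copy of the result along each outgoing edge. A \emph{selection} node performs a binary measurement and has no children. The model predicts the distribution of the observed nodes conditional on the event $\bm S=1$ that all selection nodes give $1$. This event must have positive probability.
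\end{defin}

The set $\bm S$ of selection nodes may be empty. If it is, and $\T$ is classical, these are the models of Ref.~\cite{PC}. A device with both a reading and an outgoing quantum system is represented by a latent node with an observed child.

Let $\An(\bm U)$ consist of the nodes in $\bm U$ and their ancestors. We write $(\bm U\ind\bm V\mid\bm Z)$ for conditional independence and $(\bm U\ind\bm V\mid\bm Z)_d$ for d-separation. The latter means that every path from $\bm U$ to $\bm V$ has a non-collider in $\bm Z$ or a collider outside $\An(\bm Z)$. We mostly use an equivalent test.

\begin{prop}[{Pruning criterion \cite[Theorem~4.1]{Darwiche}}]\label{prop:prune}
For disjoint sets of nodes, $(\bm U\ind\bm V\mid\bm Z)_d$ holds iff no undirected path joins $\bm U$ to $\bm V$ after the DAG is restricted to $\An(\bm U\cup\bm V\cup\bm Z)$ and all edges out of nodes of $\bm Z$ are deleted.
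\end{prop}

Ferradini, Gitton and Vilasini use selection to define finite-dimensional classical and quantum models on graphs with directed cycles~\cite{FGV}. One chooses a set $F$ of edges whose removal leaves a DAG, and replaces each $u\to v$ in $F$ by $u\to s\leftarrow l\to v$. The latent node $l$ prepares a maximally entangled state and the selection node $s$ tests for that state. Classically, $l$ sends two copies of a uniformly random value and $s$ tests equality. The resulting distribution does not depend on $F$. Two sets are \emph{p-separated} by $\bm Z$ if, for some $F$, they are d-separated by $\bm Z$ together with the selection nodes.

\section{Causal framework for contextuality with $N$ slots}\label{sec:framework}

A \emph{scenario} is a set $\mc M$ of $k$ measurements with a family $\mc C$ of jointly measurable subsets, the \emph{contexts}. The family contains all singletons and is closed under taking subsets. The largest context has size $n\ge2$. The \emph{compatibility graph} $\Gamma$ has vertex set $\mc M$, and its edges are the contexts of size two. Outcomes lie in a finite set $\mc O$. There is also a trivial measurement $*\notin\mc M$, which always gives a fixed outcome $0\in\mc O$.

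An experiment has $N\ge n$ \emph{slots}. Slot $i$ has a setting $X_i\in\mc M\cup\{*\}$ and an outcome $A_i\in\mc O$. A \emph{phenomenon} is a distribution $\mc P(\bm A\bm X)$, and its \emph{tests} are the values $\bm x$ of positive probability. A causal model for it has exactly these $2N$ observed nodes. Ref.~\cite{PC} takes $N=n$. In a Bell experiment each slot is a party with its own measurements.

\begin{defin}[No-disturbance]
A phenomenon satisfies \emph{no-disturbance} if $\mc P(A_i|\bm X)=\mc P(A_i|X_i)$ for each $i$.
\end{defin}

This asks less than Ref.~\cite{PC}, which imposes the analogous condition on every set of slots.

\begin{defin}[Faithfulness]
A model for $\mc P$ is \emph{faithful} if $(\bm U\ind\bm V\mid\bm Z\bm S)_d$ holds whenever $\mc P$ satisfies $(\bm U\ind\bm V\mid\bm Z)$. It is \emph{weakly faithful} if
\begin{equation}\label{eq:weak}
(A_i\ind\bm X_{\setminus i}\mid X_i\bm S)_d\qquad\text{for }i=1,\dots,N,
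\end{equation}
where $\bm X_{\setminus i}$ is the set of settings other than $X_i$.
\end{defin}

A faithful model of a no-disturbance phenomenon is weakly faithful. Neither notion includes a symmetry clause.

\begin{defin}[Factorisability]
A \emph{$\T$-box} is a conditional distribution
\begin{equation}\label{eq:box}
Q(\bm a|\bm x)=\big(E^1_{a_1|x_1}\otimes\dots\otimes E^N_{a_N|x_N}\big)(\omega),\qquad \bm x\in(\mc M\cup\{*\})^N,
\end{equation}
where $\omega$ is an $N$-partite state of $\T$ and each $\{E^i_{a|x}\}_a$ is a measurement on its $i$th part. A phenomenon is \emph{$\T$-factorisable} if $\mc P(\bm a|\bm x)$ agrees with a $\T$-box on all tests.
\end{defin}

A box is defined on all settings, including incompatible ones that never occur together. By (T2) it is no-signalling: the marginal on any set of slots depends only on the settings of those slots. In the classical case Eq.~\eqref{eq:box} reads
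\begin{equation}\label{eq:classical}
Q(\bm a|\bm x)=\sum_\lambda P(\lambda)\prod_iP_i(a_i|x_i,\lambda).
\end{equation}
The symmetry clause of Ref.~\cite{PC} is used to impose $P_i(\cdot|m,\lambda)=P_j(\cdot|m,\lambda)$ in this formula.

A \emph{behaviour} $e$ assigns to each context $c$ a distribution $e_c$ on $\mc O^c$, consistently under marginalisation. It is \emph{noncontextual} if all $e_c$ are marginals of one distribution on $\mc O^{\mc M}$, and \emph{contextual} otherwise~\cite{Fine,AB}. The noncontextual behaviours form a closed polytope.

\begin{defin}[Realisation]
An \emph{arrangement} is a list $\bm x$ of $N$ settings whose nontrivial entries are distinct and form a context $c(\bm x)$. A no-disturbance phenomenon \emph{realises} $e$ if every arrangement $\bm x$ is a test and its nontrivial slots have outcome distribution $e_{c(\bm x)}$. A \emph{repetition} is a list with the same $m\in\mc M$ in two slots and $*$ elsewhere.
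\end{defin}

Realisation is a condition on observed statistics only. It holds, for example, when projective measurements that commute within each context are performed in sequence.

We need three graph invariants. The chromatic number $\chi(\Gamma)$ is the least number of colours in a proper colouring. The acyclic chromatic number $\chia(\Gamma)$ is the least number in a proper colouring with no two-coloured cycle~\cite{Grunbaum}. A \emph{tree decomposition} of $\Gamma$ is a tree of subsets of $\mc M$, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. The treewidth $\tw(\Gamma)$ is the least possible size of the largest bag, minus one.

\section{Main results}\label{sec:main}

\begin{thm}\label{thm:factor}
In any theory $\T$, a phenomenon has a weakly faithful $\T$-causal model iff it is $\T$-factorisable. In particular, a no-disturbance phenomenon that has a faithful $\T$-causal model, with or without selection, is $\T$-factorisable.
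\end{thm}

For classical models without selection this gives Eq.~\eqref{eq:classical}, and adding the symmetry clause recovers the theorem of Ref.~\cite{PC}. Theorem~\ref{thm:factor} also has the following consequences.

\begin{cor}
In a no-signalling Bell experiment with any number of parties, faithful classical models give only local correlations, and faithful quantum models give only quantum Bell correlations, whatever the graph and the post-selection.
\end{cor}

\begin{cor}\label{cor:loops}
A phenomenon produced by a cyclic classical or quantum model of Ref.~\cite{FGV}, in which each $A_i$ is p-separated from $\bm X_{\setminus i}$ by $X_i$, is factorisable in the corresponding theory.
\end{cor}

Now fix a scenario. Say that $N$ slots \emph{suffice for} $\T$ if, for every finite outcome set, each behaviour that has an $N$-slot realisation with a faithful $\T$-causal model is noncontextual.

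\begin{thm}\label{thm:threshold}
For every scenario and every $N\ge n$:
\begin{enumerate}
\item[(a)] $N$ slots suffice for classical theory iff $N\ge\chi(\Gamma)$;
\item[(b)] $N$ slots suffice for all theories iff $N\ge\tw(\Gamma)+1$;
\item[(c)] $N$ slots do not suffice for quantum theory if $N<\chia(\Gamma)$.
\end{enumerate}
The positive statements need only weak faithfulness. The negative statements are witnessed by faithful models without selection.
\end{thm}

Parts (b) and (c) fix the quantum threshold whenever $\chia=\tw+1$. This holds for cycles, where both numbers are $3$. It also holds for a complete multipartite graph with largest part of size $s$, where both are $k-s+1$. Indeed, distinct parts use disjoint colours, and two parts that each repeat a colour contain a two-coloured square, so $\chia\ge k-s+1$. Bags of size $k-s+1$ are obtained by adding one vertex of the largest part to all the other parts. For $K_{s,s}$, therefore, the classical threshold is $2$ and the quantum threshold is $s+1$.

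The proof also decides the question for individual behaviours. Following Ref.~\cite{MB}, call $e$ \emph{$N$-extendable} if there are distributions $\mu_U$ on $\mc O^U$ for all $U\subseteq\mc M$ with $|U|\le N$, consistent under marginalisation, with $\mu_c=e_c$ on contexts.

\begin{cor}\label{cor:extend}
A behaviour has an $N$-slot realisation with a weakly faithful model in some theory iff it is $N$-extendable.
\end{cor}

If repeatability is tested, the quantum threshold no longer depends on the graph.

\begin{thm}\label{thm:repeat}
Let $N\ge3$. Suppose every repetition is a test of $\mc P$, and the two outcomes of the repeated measurement differ with probability at most $\varepsilon$. If $\mc P$ has a weakly faithful quantum causal model, then there is a distribution $\mu$ on $\mc O^{\mc M}$ such that, for every test $\bm x$ that is an arrangement, the outcome distribution of the nontrivial slots is within total variation distance $3k\sqrt{2\varepsilon}$ of the marginal of $\mu$ on $c(\bm x)$.
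\end{thm}

Sequential projective measurements with the L\"uders update have $\varepsilon=0$, so we obtain the following.

\begin{cor}\label{cor:quantum}
Take any contextual behaviour produced by projective measurements that commute within each context. Perform them in sequence in $N=\max(n,3)$ slots, with the arrangements and repetitions as tests. The resulting phenomenon has no faithful quantum causal model.
\end{cor}

Theorem~\ref{thm:repeat} fails for $N=2$, and it fails for boxworld whenever $N\le\tw(\Gamma)$. Both claims are shown in Section~\ref{sec:proof3}.

\section{Example scenarios: the pentagon and the Peres-Mermin square}\label{sec:example}

The scenario of Klyachko et al.~\cite{KCBS} has five measurements with outcomes in $\{0,1\}$, and $\Gamma$ is a pentagon. In the optimal quantum behaviour each measurement gives $1$ with probability $p=1/\sqrt5$, and neighbours never both give $1$. This is contextual, since a joint assignment contains at most two ones while $5p>2$.

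With two slots this behaviour has a weakly faithful classical model. Let $\lambda$ equal $1$, $2$ or $3$ with probabilities $p$, $p$ and $1-2p$, and let a nontrivial measurement in slot $i$ give $1$ exactly when $\lambda=i$. Lemma~\ref{lem:generic} below gives fully faithful models for arbitrarily close behaviours. So the symmetry clause cannot simply be deleted from Ref.~\cite{PC}. The pentagon has treewidth $2$, however. Once a third slot is available, no theory explains this behaviour faithfully, even though every test leaves a slot idle.

The Peres-Mermin scenario~\cite{Peres,Mermin} has nine $\pm1$-valued measurements in a $3\times3$ array. Its maximal contexts are the six \emph{lines}, that is, the rows and columns. Quantum theory predicts that the product of the outcomes is $-1$ on the last column and $+1$ on the other lines. Colouring each entry by the sum of its row and column indices modulo $3$ shows that $\chi=n=3$. Hence the symmetry clause is unnecessary in this scenario, which is the example worked out in Ref.~\cite{PC}. Quantum models fail here too, even without trivial measurements or repetitions.

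\begin{prop}\label{prop:PM}
Let the tests of a three-slot phenomenon include all orderings of the six lines, and let the Peres-Mermin product rules hold with certainty. Then the phenomenon has no weakly faithful quantum causal model.
\end{prop}

The proof is given in Section~\ref{sec:proof3}.

\section{Proof of Theorem~\ref{thm:factor}}\label{sec:proof1}

A $\T$-factorisable phenomenon has a model on the \emph{canonical graph}
\[
\Omega\to X_i\to A_i\leftarrow\Lambda\qquad(i=1,\dots,N).
\]
Here $\Omega$ draws the test, $\Lambda$ prepares $\omega$, and $A_i$ performs the measurement named by $X_i$. This graph satisfies Eq.~\eqref{eq:weak}.

For the converse, take a weakly faithful model. We split its graph into a common cause, one block for each slot, and a remainder that affects only the probabilities of the tests.

\paragraph{Step 1.}
By (T2), a childless latent node discards its inputs, and these discardings can be absorbed into its parents. We may thus assume that every node lies in $\An(\bm A\bm X\bm S)$.

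Put $W=\An(\bm X\bm S)$. For a node $v$, let $H(v)$ be the undirected graph induced on $W\cup\An(v)$. Let $H_i$ be $H(A_i)$ with the edges directed out of $X_i$ deleted, and let $K_i$ be the component of $A_i$ in $H_i$. Selection nodes have no children, so Proposition~\ref{prop:prune} turns Eq.~\eqref{eq:weak} into
\begin{equation}\label{eq:K}
X_j\notin K_i\qquad(j\ne i).
\end{equation}

Let $\Le$ be the set of nodes $v$ whose component in $H(v)$ contains no setting. In particular $\Le$ contains no setting. For an edge $u\to v$ we have
\begin{align}
v\in\Le&\ \Longrightarrow\ u\in\Le,\label{eq:up}\\
u\in\Le\text{ and }v\in W&\ \Longrightarrow\ v\in\Le.\label{eq:down}
\end{align}
The first holds because $H(u)\subseteq H(v)$ and $u$ is adjacent to $v$ in $H(v)$. For the second, $v\in W$ gives $u\in W$, so that $H(u)=H(v)$.

\paragraph{Step 2.}
The sets $L_i=K_i\setminus\Le$ are pairwise disjoint. Suppose that $v\in L_i\cap L_j$ with $i\neq j$. Take a shortest path in $H(v)$, possibly of length zero, from $v$ to the set of settings. It contains exactly one setting $X_l$, and we may assume $l\ne i$ by exchanging $i$ and $j$. Since $v$ is a node of $H(A_i)$, we have $H(v)\subseteq H(A_i)$. The path avoids $X_i$, so it lies in $H_i$. Then $X_l\in K_i$, contrary to Eq.~\eqref{eq:K}.

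Let $\Om$ be the set of nodes outside $\Le$ and all the $L_i$. The \emph{blocks} $\Le,L_1,\dots,L_N,\Om$ partition the graph. We have $A_i\in\Le\cup L_i$, and Eq.~\eqref{eq:K} gives $X_i\in L_i\cup\Om$.

Moreover $\Om\subseteq W$. Indeed, a node outside $W$ has a directed path to some $A_i$. That path stays outside $W$, so it contains no setting and lies in $K_i$.

\paragraph{Step 3.}
Every edge $u\to v$ between different blocks has, for some $i$, one of the forms
\begin{equation}\label{eq:edges}
u\in\Le,\ v\in L_i\setminus W,\qquad\text{or}\qquad u=X_i,\ v\in L_i\cup\Om.
\end{equation}
To see this, note first that $v\notin\Le$ by Eq.~\eqref{eq:up}. If $u\in\Le$, then $v\notin W$ by Eq.~\eqref{eq:down}, and the first form follows from $\Om\subseteq W$.

Suppose now that $u\notin\Le$. If $v\in L_i$, the edge belongs to $H(A_i)$. Unless $u=X_i$ it belongs to $H_i$, which would put $u$ in $L_i$ as well. If instead $v\in\Om$, then $u\in L_i$ for some $i$, and the edge belongs to $H(A_i)$ because $v\in W$. Unless $u=X_i$ it belongs to $H_i$, which would put $v$ in $K_i$. This proves Eq.~\eqref{eq:edges}.

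\paragraph{Step 4.}
Fix a test $\bm x$, and consider the probability of $(\bm a,\bm x,\bm S=1)$ before conditioning on selection. In this event each edge out of $X_i$ carries the classical value $x_i$. We may therefore cut the edge and supply that value directly at its head. If $A_i$ lies in $\Le$ or in $L_i\cap W$, we also record its outcome in a classical system, to be read at the end. By Eq.~\eqref{eq:edges}, the circuit now consists of the following pieces.
\begin{itemize}
\item The block $\Om$ is a closed circuit containing no $A_i$. It contributes a number $r(\bm x)$.
\item The block $\Le$ has no inputs and no settings. With its selection nodes equal to $1$, it is a branch of a preparation independent of $\bm x$, of some probability $w$. Its output has $N$ parts. The $i$th consists of the edges into $L_i\setminus W$ and, if $A_i\in\Le$, the record of $A_i$.
\item The set $L_i\cap W$ receives nothing but the value $x_i$, since parents of nodes of $W$ lie in $W$. Fix its selection nodes to $1$, and fix $X_i=x_i$ if $X_i$ belongs to it. This is a branch of a preparation depending only on $x_i$, of some probability $w_i(x_i)$. Its outputs are edges into $L_i\setminus W$ and possibly the record of $A_i$.
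\item The set $L_i\setminus W$ has no settings, no selection nodes and no outputs. Its only possible observed node is $A_i$. Together with the reading of the record of $A_i$, if there is one, it is a complete measurement $\{F^i_{a|x_i}\}_a$ depending only on $x_i$.
\end{itemize}
Summing over $\bm a$ and using (T2) gives
\[
P(\bm x,\bm S=1)=r(\bm x)\,w\prod_iw_i(x_i).
\]
This is positive because $\bm x$ is a test. By (T4), the branches above equal $w\,\omega$ and $w_i(x_i)\,\sigma_i^{x_i}$ for normalised states $\omega$ and $\sigma_i^{x_i}$. Dividing by $P(\bm x,\bm S=1)$ cancels all the weights and leaves Eq.~\eqref{eq:box}, with
\[
E^i_{a|x_i}(\,\cdot\,)=F^i_{a|x_i}(\,\cdot\otimes\sigma_i^{x_i}).
\]
For values that never occur in slot $i$, choose a measurement with constant outcome. \QED

\paragraph{Proof of Corollary~\ref{cor:loops}.}
The $N$ p-separations might be witnessed by different sets $F$. We show that the set $F_0$ of all edges lying on directed cycles witnesses them all.

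Apply Proposition~\ref{prop:prune} to the DAG built from a set $F$. The original nodes retained are the ancestors, in the cyclic graph, of $A_i$, of $\bm X$ and of the tails of edges in $F$. A replacement $u\to s\leftarrow l\to v$ connects $u$ to $v$ exactly when $v$ is retained and $u\ne X_i$, just as the original edge would. So $F$ matters only through the set of retained nodes, and shrinking that set preserves separation.

Every directed cycle meets $F$. Hence each tail of an edge in $F_0$ is retained for $F$, and $F_0$ retains the fewest nodes. Its DAG satisfies Eq.~\eqref{eq:weak}, and Theorem~\ref{thm:factor} applies. \QED

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof2}

Say that a box \emph{yields} $e$ if $*$ always gives $0$ and every arrangement $\bm x$ gives the distribution $e_{c(\bm x)}$. The following lemma reduces the negative statements to the construction of boxes.

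\begin{lem}\label{lem:generic}
Let a $\T$-box $Q$ yield a contextual behaviour $e$. Then there are contextual behaviours arbitrarily close to $e$ that have a realisation, with exactly the arrangements as tests, admitting a faithful $\T$-causal model on the canonical graph. If the repeated outcomes agree under $Q$ in every repetition, the repetitions can be included as tests, with the same property.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:generic}.}
Each assignment $g\in\mc O^{\mc M}$ defines a box in which $m$ gives $g(m)$ in every slot and $*$ gives $0$. By (T3), every mixture of these boxes and $Q$ is a $\T$-box. It yields a behaviour, and it preserves agreement in repetitions. Combine it, on the canonical graph, with any distribution on the allowed tests. The parameters range over a product of two simplices. Those giving a contextual behaviour and a test distribution of full support form a relatively open set, which contains parameters with behaviour $e$.

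A conditional independence is a system of polynomial equations in the parameters. If it fails somewhere, it fails on a dense open set. There are finitely many such relations, so it is enough to show that each one that is not a d-separation fails somewhere. If $\bm U$ and $\bm V$ are not d-separated by $\bm Z$, neither is some pair $u\in\bm U$, $v\in\bm V$, and independence of the sets implies independence of the pair. We therefore treat pairs.

Fix compatible $m\neq m'$ and two outcomes $0,1$, and give $Q$ weight zero. Below, alternatives have equal probability and unmentioned slots receive $*$. By a \emph{common bit} we mean the equal mixture of the constant assignments $0$ and $1$.
\begin{enumerate}
\item For $X_i,X_j$, put $m$ in slot $i$ or in slot $j$, and take $g\equiv0$.
\item For $A_i,A_j$, put $m$ in slot $i$ and $m'$ in slot $j$, and use a common bit.
\item For $X_i,A_i$, put $m$ or $*$ in slot $i$, and take $g\equiv1$.
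\item For $X_i,A_j$ with $i\ne j$ and $X_j\notin\bm Z$, put $m$ in slot $j$ or $m'$ in slot $i$, and take $g(m)=1$, $g(m')=0$.
\end{enumerate}
In each case the pair is dependent and all variables in $\bm Z$ are constant.

There remains the pair $X_i,A_j$ with $i\neq j$ and $X_j\in\bm Z$. An unblocked path must end with $X_l\to A_l\leftarrow\Lambda\to A_j$, where $l\ne j$, $A_l\in\bm Z$ and $X_l\notin\bm Z$. Put $m'$ in slot $j$ and use a common bit. If $A_i\in\bm Z$, take $l=i$ and put $m$ or $*$ in slot $i$. Otherwise $l\ne i$, and we put $m$ in slot $l$ or in slot $i$. In both cases $A_l$ is the only nonconstant variable in $\bm Z$. Given $A_l=0$, the outcome $A_j$ is $0$ for one value of $X_i$ and a uniform bit for the other, so the pair is dependent. \QED

\paragraph{Step 1: sufficiency in (a).}
Let a realisation of $e$ have a weakly faithful classical model. By Theorem~\ref{thm:factor} it has the form~\eqref{eq:classical}. Given a proper colouring $\kappa:\mc M\to\{1,\dots,N\}$, put
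\[
\mu(g)=\sum_\lambda P(\lambda)\prod_{m\in\mc M}P_{\kappa(m)}\big(g(m)\,|\,m,\lambda\big).
\]
The members of a context $c$ have distinct colours, so placing each $m\in c$ in slot $\kappa(m)$ is an arrangement. The marginal of $\mu$ on $c$ is the outcome distribution of that arrangement, which is $e_c$.

\paragraph{Step 2: sufficiency in (b).}
Theorem~\ref{thm:factor} gives a box $Q$ that agrees with the realisation on all arrangements. Take a rooted tree decomposition with bags of size at most $N$, and list the bags with parents before children. The members of a bag that occur in earlier bags all belong to its parent. Working through the list, we can thus choose $\kappa:\mc M\to\{1,\dots,N\}$ injective on every bag.

For a bag $U$, let $\mu_U$ be the outcome distribution under $Q$ when each $m\in U$ is placed in slot $\kappa(m)$. This is defined even when $U$ is not a context. By no-signalling, these distributions agree on intersections of bags.

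We glue them as in Vorob'ev's theorem~\cite{Vorobev} (see Ref.~\cite{Barbosa} for its use in monogamy arguments). Sample the root bag. For each later bag $U$, sample the new members from $\mu_U$ conditional on those shared with the parent. By induction the resulting distribution has marginal $\mu_U$ on every bag. Each context $c$ lies in a bag, so the marginal on $c$ is $e_c$.

Steps 1 and 2 use only the arrangements given by one colouring. They therefore also apply to an experiment that always performs $m$ in slot $\kappa(m)$.

\paragraph{Step 3: necessity in (a).}
Let $N<\chi(\Gamma)$. The common cause draws a uniform permutation $\pi$ of $\{1,\dots,N\}$, and every nontrivial measurement in slot $i$ gives the \emph{label} $\pi(i)$. In any arrangement, the members of the context receive uniformly random distinct labels. So this classical box yields a behaviour. An assignment in the support of a joint distribution would be a proper $N$-colouring of $\Gamma$. The behaviour is therefore contextual, and Lemma~\ref{lem:generic} applies.

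\paragraph{Step 4: part (c).}
Let $N<\chia(\Gamma)$. By Step 3 we may assume that proper $N$-colourings exist. Each such colouring $\kappa$ has a cycle $m_1,\dots,m_{2\ell}$, with $\ell\ge2$, that alternates between two colours. Noncontextual behaviours with outcomes $\pm1$ obey the chained inequality
\begin{equation}\label{eq:chain}
\sum_{t=1}^{2\ell-1}\langle m_tm_{t+1}\rangle-\langle m_{2\ell}m_1\rangle\le2\ell-2,
\end{equation}
while two parties sharing a maximally entangled pair of qubits attain $2\ell\cos(\pi/2\ell)>2\ell-2$~\cite{BC}.

Let $Q_\kappa$ be the $N$-party quantum box in which the two parties named by these colours use that strategy on their measurements in the cycle. All other responses are constant. Giving each $m$ to party $\kappa(m)$ defines a behaviour $q^\kappa$ that violates Eq.~\eqref{eq:chain}. There are finitely many $\kappa$. So for some $\delta>0$, every noncontextual behaviour differs from every $q^\kappa$ by more than $\delta$ in some probability.

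Now enlarge the box of Step 3. The common cause also prepares $r$ independent copies of the state of each $Q_\kappa$, and sends the shares of party $\pi(i)$ to slot $i$. On setting $m\neq *$, that slot reports its label together with the results of party $\pi(i)$'s measurement $m$ on all its shares. Since $\pi$ is uniform, the statistics of a context do not depend on the slots it occupies. This quantum box thus yields a behaviour $e$.

Call an outcome of a context $c$ \emph{typical} if, for every $\kappa$, the frequencies of the $r$ joint results from $Q_\kappa$ are within $\delta$ of their probabilities under $Q_\kappa$, with the members of $c$ measured by the parties named by their labels. Given the labels, the $r$ copies are independent and identically distributed. For large $r$, each context is therefore atypical with probability less than $1/|\mc C|$.

Suppose $e$ had a joint distribution. By the union bound, some assignment in its support is typical on every context. Its labels form a proper colouring $\kappa$. Choose $t\in\{1,\dots,r\}$ uniformly, and give each $m$ the result that this assignment lists for the $t$th copy of $Q_\kappa$. This defines a noncontextual behaviour within $\delta$ of $q^\kappa$ in every probability, a contradiction. Hence $e$ is contextual, and Lemma~\ref{lem:generic} applies.

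\paragraph{Step 5: extendability.}
We prove Corollary~\ref{cor:extend}. Given an extension $(\mu_U)$, define a box as in Ref.~\cite{MB}. On input $\bm x$, sample from $\mu_U$, where $U$ is the set of nontrivial entries of $\bm x$, and give each slot the value of its measurement, with $0$ for $*$. By consistency this box is no-signalling, so it belongs to boxworld. It yields $e$, and repeated outcomes always agree. The canonical graph gives a weakly faithful model.

Conversely, a weakly faithful model gives a no-signalling box by Theorem~\ref{thm:factor}. Average it over permutations of the slots. The average is no-signalling and still gives $e$ on arrangements. Let $\mu_U$ be its outcome distribution when the members of $U$ occupy distinct slots. By symmetry the choice of slots is immaterial, and by no-signalling the $\mu_U$ are consistent.

\paragraph{Step 6: necessity in (b).}
Let $N\le\tw(\Gamma)$. By Step 5 and Lemma~\ref{lem:generic}, it suffices to find a contextual $N$-extendable behaviour. We use Tseitin's parity constraints, in a probabilistic form of the argument of Atserias, Bulatov and Dalmau for local consistency~\cite{ABD}.

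The theorem of Seymour and Thomas~\cite{ST} states that a graph of treewidth at least $N$ has a haven of order $N+1$. This assigns to each $U\subseteq\mc M$ with $|U|\le N$ a connected component $\beta(U)$ of $\Gamma-U$, in such a way that $\beta(U')\subseteq\beta(U)$ whenever $U\subseteq U'$.

Let $\mc E$ be the edge set of $\Gamma$ and take $\mc O=\mathbb F_2^{\mc E}$. For $z\in\mc O$, let $z_m$ agree with $z$ on the edges at $m$ and vanish elsewhere, and let $\partial z(m)\in\mathbb F_2$ be the sum of the entries of $z_m$. Fix $m_0\in\beta(\emptyset)$. For $v\in\beta(\emptyset)$ put
\[
Z_v=\{z:\partial z=\bm 1_{m_0}+\bm 1_v\},
\]
where $\bm 1_v$ is the indicator of the vertex $v$. This set contains the indicator of any path from $m_0$ to $v$, so it is nonempty. For $|U|\le N$, choose $v\in\beta(U)$ and let $\mu_U$ be the law of $(z_m)_{m\in U}$ for uniform $z\in Z_v$.

The choice of $v$ does not matter. If $v'\in\beta(U)$, adding the indicator of a path from $v$ to $v'$ inside $\beta(U)$ is a bijection $Z_v\to Z_{v'}$ that changes no edge at a member of $U$. For $U\subseteq U'$ we may then use one $v\in\beta(U')$ for both sets, so $\mu_U$ is a marginal of $\mu_{U'}$. Thus $e_c=\mu_c$ is an $N$-extendable behaviour.

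Suppose an assignment lies in the support of a joint distribution for $e$. The outcomes of adjacent measurements agree on their common edge, so the assignment has the form $(z_m)_m$ for a single $z$. Since $m\notin\beta(\{m\})$, we have $\partial z(m)=\bm 1_{m_0}(m)$ for every $m$. But $\sum_m\partial z(m)=0$, because each edge has two ends. This contradiction shows that $e$ is contextual. \QED

\section{Proof of Theorem~\ref{thm:repeat}}\label{sec:proof3}

Agreement among three quantum parties forces their operators nearly to commute on the state. This idea, and the use of sequential measurement to extract a classical strategy, are due to Kempe et al.~\cite{KKMTV}. We need a version that covers tests occupying every slot.

Let $\psi\in\mc H_1\otimes\dots\otimes\mc H_N$ be a unit vector, with $N\ge3$. Suppose that for each of $k$ symbols $t$ we have a register $\mc R_t$, possibly one-dimensional, and isometries $B_i(t):\mc H_i\to\mc H_i\otimes\mc R_t$ with
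\begin{equation}\label{eq:close}
\|B_i(t)\psi-B_j(t)\psi\|\le\delta\qquad\text{for all }i,j.
\end{equation}
A \emph{stacking} distributes the symbols among $N$ ordered stacks. Its vector is obtained from $\psi$ by applying, for each $i$, the operators $B_i(t)$ of stack $i$ from top to bottom.

\begin{lem}\label{lem:stack}
Start with all symbols on stack $1$.
\begin{enumerate}
\item[(i)] Designate distinct symbols $c_i$, at most one for each stack. Then some stacking with each $c_i$ on top of stack $i$ has its vector within $3k\delta$ of the initial one.
\item[(ii)] If $\delta=0$, the initial vector does not depend on the order of the symbols.
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:stack}.}
Operators on different stacks commute. Moving the top symbol $t$ of stack $i$ to the top of stack $j$ therefore replaces $CB_i(t)\psi$ by $CB_j(t)\psi$, where $C$ is an isometry. Each move changes the vector by at most $\delta$.

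For (i), empty stack $1$, sending $c_1$ to stack $3$ and everything else to stack $2$, and then return $c_1$ to stack $1$. (If there is no $c_1$, omit its moves.) Next empty stack $2$, sending designated symbols to stack $1$ and the others to stack $3$. Finally move each $c_i$ with $i\ne1$ from stack $1$ to stack $i$. No symbol moves more than three times.

For (ii), move everything to stack $2$. Moves between stacks $2$ and $3$ can expose any symbol, so stack $1$ can be rebuilt in any order. \QED

\paragraph{Step 1.}
By Theorem~\ref{thm:factor}, the phenomenon agrees with a quantum box. After purification and Naimark dilation, the box consists of a pure state $\psi$ and projective measurements $\{\Pi^i_{a|m}\}_a$. Take the measurements as symbols and put
\[
B_i(m)=\sum_a\Pi^i_{a|m}\otimes|a\rangle_{\mc R_m}.
\]
The repetition of $m$ in slots $i\ne j$ gives
\[
\|B_i(m)\psi-B_j(m)\psi\|^2=2-2\sum_a\langle\psi|\Pi^i_{a|m}\Pi^j_{a|m}|\psi\rangle\le2\varepsilon.
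\]
So Eq.~\eqref{eq:close} holds with $\delta=\sqrt{2\varepsilon}$.

\paragraph{Step 2.}
Put all measurements on stack $1$ in a fixed order. Let $\phi$ be the vector of this stacking, and let $\mu$ be the distribution obtained by reading all its registers.

For a test $\bm x$ that is an arrangement, apply Lemma~\ref{lem:stack}(i) with $c_i=x_i$ in the nontrivial slots, and call the resulting vector $\phi'$. In $\phi'$ the operators $B_i(x_i)$ act first, and the later isometries do not touch their registers. Those registers therefore have exactly the outcome distribution of the test. Measuring two unit vectors gives distributions at total variation distance at most
\[
\sqrt{1-|\langle\phi|\phi'\rangle|^2}\le\|\phi-\phi'\|\le3k\sqrt{2\varepsilon}.
\]
This proves the theorem. \QED

\paragraph{Sharpness.}
For $N=2$, let $\Gamma$ be the cycle $m_1,\dots,m_4$. Share $(|00\rangle+|11\rangle)/\sqrt2$, and in either slot let $m_t$ measure $\cos(t\pi/4)\,\sigma_z+\sin(t\pi/4)\,\sigma_x$. Repeated outcomes always agree, and the left side of Eq.~\eqref{eq:chain} is $2\sqrt2$. In boxworld, Steps 5 and 6 of Section~\ref{sec:proof2} give a contextual box with perfect agreement whenever $N\le\tw(\Gamma)$. In both cases Lemma~\ref{lem:generic} supplies a faithful model of a contextual behaviour with $\varepsilon=0$.

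\paragraph{Proof of Proposition~\ref{prop:PM}.}
Theorem~\ref{thm:factor} would give a perfect quantum strategy for a symmetric three-player XOR game. Bene Watts et al.\ give a general criterion for such strategies~\cite{BHKN}, and we adapt their reordering argument.

After dilation we have a vector $\psi$ and Hermitian unitaries $O_i(m)$ on $\mc H_i$ with
\begin{equation}\label{eq:line}
O_1(u)O_2(v)O_3(w)\psi=\pm\psi
\end{equation}
for every ordering $(u,v,w)$ of a line, the sign being that of the line. Exchanging $u$ and $v$ gives $O_1(u)O_2(v)\psi=O_1(v)O_2(u)\psi$. Multiplying by $O_1(v)O_2(v)$ gives $O_1(v)O_1(u)\psi=O_2(v)O_2(u)\psi$. The same holds for any two slots. Thus, for compatible $u,v$, the unitaries $O_i(v)O_i(u)$ satisfy Eq.~\eqref{eq:close} with $\delta=0$. By Lemma~\ref{lem:stack}(ii), with one symbol for each occurrence, a product of such unitaries in one slot can be reordered freely when it acts on $\psi$.

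Fix a measurement $o$ and put $D_i(m)=O_i(m)O_i(o)$. Since $\Gamma$ is connected, $D_i(m)$ and its inverse are products of these unitaries. Also $O_i(m)O_i(m')=D_i(m)D_i(m')^{-1}$.

Order each line by the three-colouring of Section~\ref{sec:example}. Multiply the six operators in Eq.~\eqref{eq:line}, alternating rows and columns. The product sends $\psi$ to $-\psi$. Its factor in slot $i$ is
\[
\prod_{t=1}^3D_i(u_t)D_i(v_t)^{-1},
\]
where $u_t$ and $v_t$ are the measurements of colour $i$ in row $t$ and column $t$. The lists $(u_t)$ and $(v_t)$ are permutations of each other, so reordering shows that this factor fixes $\psi$. The whole product then fixes $\psi$, a contradiction. \QED

\section{Conclusion}\label{sec:conclusion}

Faithfulness to no-disturbance forces a model into the form of a Bell experiment in every causal probabilistic theory, even with post-selection. Whether that form leaves room for KS contextuality depends on the number of slots. Classical models have such room exactly below the chromatic number, and general models exactly up to the treewidth. In particular, padding contexts with trivial measurements can change which causal explanations are available.

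These results separate contextuality from nonlocality within the programme of quantum causal models. Quantum theory does reproduce the phenomena of Corollary~\ref{cor:quantum}, by passing one system through the slots in turn. In that model no-disturbance follows from commutation relations, which the graph does not express, and we have shown that no other graph does better. A quantum account of contextuality without fine-tuning thus needs a notion of faithfulness that counts more than the graph as structure. Theorem~\ref{thm:repeat} also shows that the boxes of Ref.~\cite{MB} with three or more parties are never quantum when the underlying behaviour is contextual.

Three questions remain open. Without repetitions, we have located the quantum threshold only between $\chia(\Gamma)$ and $\tw(\Gamma)+1$. Our counterexamples use outcome sets that grow with the graph, so the thresholds for a fixed outcome set may be lower. Finally, Theorem~\ref{thm:repeat} tolerates imperfect repeatability, but the separations in Eq.~\eqref{eq:weak} are motivated by exact no-disturbance. As in Ref.~\cite{PC}, phenomena with small disturbances call for a quantitative notion of fine-tuning.

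\end{document}
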